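# Continuity of solution maps of parametric quasiequilibrium problems: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the continuity theorem of Anh and Khanh for parametric vector quasiequilibrium problems. Its quasimonotonicity and strictness assumptions force the unperturbed problem to have only one solution. As solutions are assumed to exist, only upper semicontinuity remains, and this follows from one closure relation and one finite cover. The theorem has three alternative sets of hypotheses. We prove it under the two closedness alternatives with no added assumption. The pseudomonotone alternative is false as printed: we give a counterexample, and prove it under the convexity condition that the original argument uses. We also reprove the accompanying lower semicontinuity theorems for generalized concave data, removing two assumptions from the Hausdorff version.

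**Keywords** Quasiequilibrium problems · Solution maps · Semicontinuity · Uniqueness · Generalized monotonicity

**Mathematics Subject Classification** 90C31 · 49J40 · 49K40

## 1 Introduction

We work in the setting of Anh and Khanh [1]. The spaces $X$, $Y$, $\Lambda$ are Hausdorff topological vector spaces and $\emptyset\ne A\subseteq X$. The data are a mapping $f:A\times A\times\Lambda\to Y$ and multifunctions $K:A\times\Lambda\to2^A$ and $\Gamma:A\times\Lambda\to2^Y$, each $\Gamma(x,\lambda)$ being a closed proper subset of $Y$ with nonempty interior. Each $\lambda\in\Lambda$ determines the problem

(QEP) Find $x\in K(x,\lambda)$ with $f(x,y,\lambda)\in\Gamma(x,\lambda)$ for every $y\in K(x,\lambda)$.

Write $S(\lambda)$ for its solution set and put $E(\lambda)=\{x\in A\mid x\in K(x,\lambda)\}$. As in [1], $S(\lambda)\neq\emptyset$ is a standing assumption. We fix $\lambda_0\in\Lambda$.

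Stability of equilibrium and quasiequilibrium problems was studied in [4,5,10], and that of the more general variational relation problems in [8,9]. We take as the main theorem of [1] the one named in its title, Theorem 4.1. It asserts that $S$ is continuous at $\lambda_0$ under quasimonotonicity, a strictness condition on pairs of solutions, and the hypotheses of any one of three upper semicontinuity results, [1, Theorems 2.1–2.3]. A complete proof must therefore include these three results.

In [1], each of the four statements is proved by contradiction, using net characterizations of semicontinuity. We replace those arguments by three observations.

- The two extra assumptions of the main theorem make $S(\lambda_0)$ a singleton. Lower semicontinuity then needs no limiting argument of its own.
- The first set of hypotheses is a special case of the second.
- The second and third cases both follow from one closure relation, (1) below, and a single use of compactness.

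No nets are needed, and our proofs quote no result from [1] or from set-valued analysis.

There is one unavoidable qualification. As printed, [1, Theorem 2.3] is false, and so are the cases of [1, Theorems 4.1, 4.2] that rest on it (Example 2.1). We prove these with the convexity assumption in the form in which [1] applies it. The other theorems and cases in Sects. 2–4 of [1] are proved under their original hypotheses or weaker ones.

The tools are classical. Lemma 2.1 is a local form of Berge's theorem on intersections of multifunctions [3, Chap. VI]. Working with the relation "$f\in\Gamma$" instead of $f$ is the viewpoint of Khanh and Luc [9]. The segment argument in Theorem 2.2 goes back to Minty [11] and is used in [1]; see also [2]. The approximation by strict solutions in Theorem 3.1 is taken from [1], whose result refines one in [10]. Deriving continuity from uniqueness is also a familiar device, see [6] and [7, proof of Theorem 3.1]. Our contribution is the reduction described above and the correction, neither of which we have seen elsewhere.

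Sections 2, 3 and 4 treat upper semicontinuity, lower semicontinuity and continuity, and Sect. 5 specializes to quasivariational inequalities. The main theorem does not depend on Sect. 3. We end this section with notation.

"For $p$ near $p_0$" means for all $p$ in some neighborhood of $p_0$. A multifunction $Q$ is *upper semicontinuous* (usc) at $p_0$ if every open set containing $Q(p_0)$ contains $Q(p)$ for $p$ near $p_0$. It is *lower semicontinuous* (lsc) at $p_0$ if every open set meeting $Q(p_0)$ meets $Q(p)$ for $p$ near $p_0$, and *continuous* at $p_0$ if it is both usc and lsc there. When its values lie in $X$, it is *Hausdorff lsc* at $p_0$ if, for each neighborhood $B$ of $0$, $Q(p_0)\subseteq Q(p)+B$ for $p$ near $p_0$.

Put $D=K(A,\Lambda)$, so that $S(\lambda)\subseteq E(\lambda)\subseteq K(A,\lambda)\subseteq D$. We use the level sets

$$L=\{(x,y,\lambda)\in D\times D\times\Lambda\mid f(x,y,\lambda)\in\Gamma(x,\lambda)\},$$
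$$M=\{(x,y,\lambda)\in D\times D\times\Lambda\mid f(x,y,\lambda)\notin\operatorname{int}\Gamma(x,\lambda)\},$$

and the slices $L_\lambda=\{(x,y)\mid(x,y,\lambda)\in L\}$. A subset of $D\times D\times\Lambda$ is *closed at $\lambda_0$* if it contains every point of $D\times D\times\{\lambda_0\}$ that lies in its closure. This is the sense in which [1] uses the words "closed in $K(A,\Lambda)\times K(A,\Lambda)\times\{\lambda_0\}$".

## 2 Upper semicontinuity of solution maps

**Definition 2.1** Let $C\subseteq D$. The mapping $f(\cdot,\cdot,\lambda)$ is *quasimonotone* in $C$ if, for distinct $x,y\in C$,

$$(x,y,\lambda)\notin M\ \Longrightarrow\ (y,x,\lambda)\in M.$$

It is *pseudomonotone* in $C$ if, for distinct $x,y\in C$,

$$(x,y,\lambda)\in L\ \Longrightarrow\ (y,x,\lambda)\in M.$$

These are the $\Gamma(\cdot,\lambda)$-quasimonotonicity and $\Gamma(\cdot,\lambda)$-pseudomonotonicity of [1].

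**Definition 2.2** Let $z\in D$ and let $C\subseteq D$ be convex. The mapping $f(z,\cdot,\lambda_0)$ is *generalized $\Gamma$-convex* in $C$ if, for $u,v\in C$ and $0<t<1$,

$$(z,u,\lambda_0)\in M,\quad (z,v,\lambda_0)\notin L\ \Longrightarrow\ (z,(1-t)u+tv,\lambda_0)\notin L.$$

When $Y=\mathbb R$ and $\Gamma\equiv[0,\infty)$, every convex function has this property.

**Lemma 2.1** *Let $P,Z$ be topological spaces and let $R,Q:P\to2^Z$ satisfy $R(p)\subseteq Q(p)$ for all $p$. Let $Q$ be usc at $p_0$, with $Q(p_0)$ compact. If an open set $U$, possibly empty, contains every $z\in Q(p_0)$ with $(p_0,z)\in\operatorname{cl}(\operatorname{graph}R)$, then $R(p)\subseteq U$ for $p$ near $p_0$.*

*Proof* Each point of the compact set $Q(p_0)\setminus U$ has an open neighborhood that misses $R(p)$ for $p$ near $p_0$. Let $V$ be the union of finitely many of these that cover $Q(p_0)\setminus U$. For $p$ near $p_0$ we have both $R(p)\subseteq Q(p)\subseteq U\cup V$ and $R(p)\cap V=\emptyset$. □

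The following condition is contained in assumption (i) of each of [1, Theorems 2.1–2.3].

(H) $E$ is usc at $\lambda_0$, $E(\lambda_0)$ is compact, and $K$ is lsc at each point of $E(\lambda_0)\times\{\lambda_0\}$.

**Theorem 2.1** *Assume* (H) *and one of the following:*

(A1) *$L_{\lambda_0}$ is closed in $D\times D$, and $L_\lambda\subseteq L_{\lambda_0}$ for $\lambda$ near $\lambda_0$;*

(A2) *$L$ is closed at $\lambda_0$.*

*Then $S$ is usc at $\lambda_0$.*

*Proof* Let $x\in E(\lambda_0)$ with $(\lambda_0,x)\in\operatorname{cl}(\operatorname{graph}S)$. By Lemma 2.1 with $R=S$ and $Q=E$, it suffices to show that $x\in S(\lambda_0)$. Put

$$G=\{(x',y',\lambda)\mid x'\in S(\lambda),\ y'\in K(x',\lambda)\}\subseteq L.$$

Then

$$(x,y,\lambda_0)\in\operatorname{cl}G\quad\text{for every }y\in K(x,\lambda_0).\tag{1}$$

Indeed, since $K$ is lsc, a given neighborhood of $y$ meets $K(x',\lambda)$ for $(x',\lambda)$ near $(x,\lambda_0)$, and every neighborhood of $(x,\lambda_0)$ contains a pair with $x'\in S(\lambda)$.

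Under (A2), (1) gives $(x,y,\lambda_0)\in L$ for every $y\in K(x,\lambda_0)$, that is, $x\in S(\lambda_0)$. Finally, (A1) implies (A2), because over a neighborhood of $\lambda_0$ the set $L$ lies in the closed subset $L_{\lambda_0}\times\Lambda$ of $D\times D\times\Lambda$. □

*Remark 2.1* The first half of (A1) is assumption (ii) of [1, Theorem 2.1]. The second half is the contrapositive of the uniform semicontinuity assumption (iii) there. Condition (A2) is assumption (ii′) of [1, Theorem 2.2]. Thus Theorem 2.1 contains both results.

**Theorem 2.2** *Assume* (H) *and the following:*

(i) *$M$ is closed at $\lambda_0$, and $\{x\mid(x,y)\in L_{\lambda_0}\}$ is closed in $D$ for each $y\in K(A,\lambda_0)$;*

(ii) *$f(\cdot,\cdot,\lambda)$ is pseudomonotone in $K(A,\lambda)$ for $\lambda$ near $\lambda_0$;*

(iii) *for each $x\in E(\lambda_0)$, the set $C=K(x,\lambda_0)$ is convex and, for each $z\in C$, $(z,z,\lambda_0)\in L$ and $f(z,\cdot,\lambda_0)$ is generalized $\Gamma$-convex in $C$.*

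*Then $S$ is usc at $\lambda_0$.*

*Proof* Take $x$ as in the preceding proof. Relation (1) holds, since it used only (H). Given $y\in K(x,\lambda_0)$, we must show that $(x,y,\lambda_0)\in L$. By (iii) we may assume $y\ne x$.

Let $z=(1-t)x+ty$ with $0<t<1$. By (1), $(x,z,\lambda_0)\in\operatorname{cl}G$. The points $(x',z',\lambda)$ of $G$ near $(x,z,\lambda_0)$ have $x'\ne z'$, so they satisfy $(z',x',\lambda)\in M$ by (ii). Hence $(z,x,\lambda_0)\in M$ by (i). Since $(z,z,\lambda_0)\in L$, generalized $\Gamma$-convexity forces $(z,y,\lambda_0)\in L$. Let $t\to0$ and use (i). □

*Remark 2.2* The hypotheses of [1, Theorem 2.3] contain all those of Theorem 2.2 except generalized $\Gamma$-convexity. In its place, with $g=f(z,\cdot,\lambda_0)$ and $\Delta=Y\setminus\operatorname{int}\Gamma(z,\lambda_0)$, they require

$$g(u)\in\Delta,\quad g(v)\in\operatorname{int}\Delta\ \Longrightarrow\ g((1-t)u+tv)\in\operatorname{int}\Delta\tag{2}$$

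for $z\in K(A,\lambda_0)$, $u,v\in K(z,\lambda_0)$ and $0<t<1$.

The proof in [1] departs from this in two ways. It applies (2) to points of $K(x,\lambda_0)$, which need not lie in $K(z,\lambda_0)$. It also treats $\operatorname{int}\Delta$ as $Y\setminus\Gamma(z,\lambda_0)$. These two changes turn (2) into our assumption. They make no difference if $K(\cdot,\lambda_0)$ is constant and each $\Gamma(z,\lambda_0)$ is the closure of its interior, so in that case Theorem 2.2 gives the printed statement.

In general, neither change can be omitted.

*Example 2.1* Let $X=Y=\Lambda=\mathbb R$, $A=[0,1]$, $\lambda_0=0$, $K(x,\lambda)=[x,1]$, $\Gamma\equiv[0,\infty)$ and

$$f(x,y,\lambda)=\begin{cases}-|x-y|,&\lambda=0,\\-x,&\lambda\ne0.\end{cases}$$

Here $E\equiv[0,1]$, and $K$ is continuous with convex values. Since $f\le0$, we have $M=A\times A\times\Lambda$, so $M$ is closed and each $f(\cdot,\cdot,\lambda)$ is pseudomonotone and quasimonotone. The slice $L_0$ is the diagonal of $A\times A$. The function $f(z,\cdot,0)$ is affine on $K(z,0)$, so (2) holds. All hypotheses of [1, Theorem 2.3] are therefore satisfied. However,

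$$S(0)=\{1\},\qquad S(\lambda)=\{0\}\quad(\lambda\ne0),$$

so $S$ is neither usc nor lsc at $0$. The additional conditions of [1, Theorems 4.1, 4.2], restated in Sect. 4, also hold, because $S(0)$ is a singleton and $f(x,y,0)=0$ exactly when $x=y$.

Now take instead $\Gamma\equiv\{0\}\cup[1,\infty)$. Then $L$, $M$ and $S$ are unchanged. This time (2) holds for all $u,v\in A$, because $f$ takes its values in $\operatorname{int}\Delta=(-\infty,1)$. So enlarging the domain in (2) does not by itself repair the statement.

## 3 Lower semicontinuity of solution maps

Call $x\in E(\lambda_0)$ a *strict solution* if $f(x,y,\lambda_0)\in\operatorname{int}\Gamma(x,\lambda_0)$ for every $y\in K(x,\lambda_0)$. In this section $0<t<1$, $x_t=(1-t)x_0+tx_1$ and $y_t=(1-t)y_0+ty_1$.

**Theorem 3.1** *Assume that a strict solution exists and that*

(i) *$E$ is lsc at $\lambda_0$, $E(\lambda_0)$ is convex, $K$ is usc and compact-valued at each point of $E(\lambda_0)\times\{\lambda_0\}$, and*
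$$K(x_t,\lambda_0)\subseteq(1-t)K(x_0,\lambda_0)+tK(x_1,\lambda_0)\quad\text{for }x_0,x_1\in E(\lambda_0);$$

(ii) *$M$ is closed at $\lambda_0$;*

(iii) *whenever $(x_0,y_0)$, $(x_1,y_1)$ and $(x_t,y_t)$ lie in $E(\lambda_0)\times K(A,\lambda_0)$,*
$$(x_0,y_0,\lambda_0)\in L,\quad(x_1,y_1,\lambda_0)\notin M\ \Longrightarrow\ (x_t,y_t,\lambda_0)\notin M.$$

*Then $S$ is lsc at $\lambda_0$.*

*Proof* Let $U$ be open, $x_0\in U\cap S(\lambda_0)$, and let $x_1$ be a strict solution. Fix $t$ with $x_t\in U$. By (i), $x_t\in E(\lambda_0)$ and each $y\in K(x_t,\lambda_0)$ has the form $y_t$ with $y_i\in K(x_i,\lambda_0)$, $i=0,1$. By (iii) and (ii), $(x_t,y,\lambda_0)\notin\operatorname{cl}M$.

Apply Lemma 2.1 on $P=D\times\Lambda$ at $(x_t,\lambda_0)$, with the empty open set, $Q=K$ and

$$R(x,\lambda)=\{y\in K(x,\lambda)\mid(x,y,\lambda)\in M\}.$$

It shows that $R$ is empty near $(x_t,\lambda_0)$. So $x_t$ has an open neighborhood $V\subseteq U$ with $E(\lambda)\cap V\subseteq S(\lambda)$ for $\lambda$ near $\lambda_0$. Since $E$ is lsc at $\lambda_0$, $E(\lambda)\cap V\ne\emptyset$ for $\lambda$ near $\lambda_0$. □

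*Remark 3.1* This gives [1, Theorem 3.1], with its two concavity assumptions written out. The definition of a concave multifunction is printed in [1] with the weights $t$ and $1-t$ interchanged on the right. Read literally, it forces $K(\cdot,\lambda_0)$ to be constant on $E(\lambda_0)$ (take $t=0$), and this case also satisfies the inclusion in (i).

**Theorem 3.2** *If the assumptions of Theorem 3.1 hold and $E(\lambda_0)$ is compact, then $S$ is Hausdorff lsc at $\lambda_0$.*

*Proof* Given a neighborhood $B$ of $0$, choose a symmetric open neighborhood $W$ of $0$ with $W+W\subseteq B$. The sets $x+W$, $x\in S(\lambda_0)$, cover the compact set $\operatorname{cl}S(\lambda_0)\subseteq E(\lambda_0)$. Hence $S(\lambda_0)\subseteq F+W$ for a finite $F\subseteq S(\lambda_0)$. By Theorem 3.1, for $\lambda$ near $\lambda_0$ the set $S(\lambda)$ meets $x+W$ for every $x\in F$. Then $S(\lambda_0)\subseteq F+W\subseteq S(\lambda)+W+W\subseteq S(\lambda)+B$. □

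*Remark 3.2* In [1, Theorem 3.2] it is assumed in addition that $K(\cdot,\lambda_0)$ is lsc in $E(\lambda_0)$ and that $L_{\lambda_0}$ is closed. Both assumptions serve to show that $S(\lambda_0)$ is closed, which the standard total boundedness argument above does not need.

## 4 Continuity of solution maps

We now complete the proof of the main theorem. Conditions (a), (b) and (a′)–(c′) below are those of [1, Theorems 4.1, 4.2].

**Theorem 4.1** *Let the assumptions of Theorem 2.1 or of Theorem 2.2 hold, together with the following:*

(a) *$f(\cdot,\cdot,\lambda_0)$ is quasimonotone in $K(A,\lambda_0)$;*

(b) *$f(x,y,\lambda_0)\in\operatorname{int}\Gamma(x,\lambda_0)$ for all distinct $x,y\in S(\lambda_0)$.*

*Then $S(\lambda_0)$ is a singleton and $S$ is continuous at $\lambda_0$.*

*Proof* For distinct $x,y\in S(\lambda_0)$, (b) would put both $(x,y,\lambda_0)$ and $(y,x,\lambda_0)$ outside $M$, which (a) forbids. So $S(\lambda_0)$ is a singleton. By Sect. 2, $S$ is usc at $\lambda_0$. An open set that meets $S(\lambda_0)$ contains it, and hence contains the nonempty set $S(\lambda)$ for $\lambda$ near $\lambda_0$. Thus $S$ is also lsc at $\lambda_0$. □

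**Theorem 4.2** *Theorem 4.1 remains true if* (a) *and* (b) *are replaced by the following:*

(a′) *$f(\cdot,\cdot,\lambda_0)$ is pseudomonotone in $K(A,\lambda_0)$;*

(b′) *$f(x,y,\lambda_0)$ lies on the boundary of $\Gamma(x,\lambda_0)$ only if $x=y$;*

(c′) *$f(x,y,\lambda_0)\in\Gamma(x,\lambda_0)$ for all $x,y\in S(\lambda_0)$.*

*Proof* Condition (a′) implies (a), and (b′) with (c′) implies (b). □

*Remark 4.1* The second continuity theorem of [1] is thus a special case of the first. In both, the lettered conditions can be replaced by the weaker requirement that (QEP) have only one solution at $\lambda_0$.

## 5 Particular cases

Let $X^*$ be the dual of $X$ and $T:A\times\Lambda\to X^*$. With $Y=\mathbb R$, $\Gamma\equiv[0,\infty)$ and $f(x,y,\lambda)=\langle T(x,\lambda),y-x\rangle$, problem (QEP) becomes

(QVI) Find $x\in K(x,\lambda)$ with $\langle T(x,\lambda),y-x\rangle\ge0$ for every $y\in K(x,\lambda)$.

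**Corollary 5.1** *Suppose that* (QVI) *is solvable for each $\lambda$, that* (H) *holds, and that*
$$\{(x,y,\lambda)\in D\times D\times\Lambda\mid\langle T(x,\lambda),y-x\rangle\ge0\}$$
*is closed at $\lambda_0$. Then $S$ is usc at $\lambda_0$. If, moreover, $f(\cdot,\cdot,\lambda_0)$ is quasimonotone in $K(A,\lambda_0)$ and $\langle T(x,\lambda_0),y-x\rangle>0$ for all distinct $x,y\in S(\lambda_0)$, then $S(\lambda_0)$ is a singleton and $S$ is continuous at $\lambda_0$.*

*Proof* Apply Theorems 2.1 and 4.1. □

*Remark 5.1* Following Smith [12], the elastic traffic problem of [1, Sect. 5.2] is written there in the form (QVI). The uniqueness step in Theorem 4.1 uses only (a) and (b). Hence every network satisfying the assumptions of [1, Corollary 5.6 or 5.7] has a single equilibrium flow at the reference parameter.
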